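\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\aname}{\textsf{CAC}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\title{Coordinated Actor-Critic Revisited:\\ A Short Proof of the Finite-Time Guarantees}
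\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the coordinated actor-critic (\aname) algorithm of Zeng, Chen, Garcia and Hong, agents on a time-varying network share their critics and a part of their policies. Its main guarantee is that, over $T$ iterations, the critic error and the stationarity gap of the actor are $\cO(T^{-2/5})$ on average, the latter up to approximation and sampling errors. We give a short, self-contained proof of this theorem. A variance identity, applied just before the projection, reduces the networked critic to one centralized temporal-difference step. An orthogonal projector reduces the partially shared actor to ordinary biased gradient ascent. The proof allows arbitrary initial policies, a case in which the original argument loses a power of $T$. It also bounds the critic error at every iterate and gives an error floor that is quadratic in the bias.
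\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning, several agents act on one environment and try to maximize the average of their private rewards, each communicating only with its neighbors. Zeng, Chen, Garcia and Hong \cite{zeng} introduced the \aname{} algorithm for this problem. Each policy has a shared block, which is averaged over the network, and a personalized block, which is not. Their main result \cite[Theorem 1]{zeng} is a convergence rate of $\cO(T^{-2/5})$, that is, a sample complexity of $\cO(\epsilon^{-5/2})$.

Three effects interact in the analysis: the agents disagree, the critics are projected, and the critics' targets move with the policy. The proof in \cite{zeng} follows the average critic. It splits the one-step error into four terms, one of them a projection residual, estimates six sums over time, and solves a quadratic inequality. The actor requires four more terms and a second quadratic inequality. Six auxiliary estimates are imported from other papers. This paper shows that the three effects can be handled one at a time, in a few lines each.

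{\bf Related Works.} One line of work concerns rates for actor-critic (AC) methods. For a single agent, two-timescale rates were obtained in \cite{wu,shen}, and faster single-timescale rates in \cite{og,cz}. For networks, \cite{zhang} proved asymptotic convergence, \cite{chen} analyzed a mini-batch method, and \cite{luo} obtained the complexity $\widetilde{\cO}(\epsilon^{-2})$ with a single timescale. These three papers do not share policy parameters. The recent paper \cite{wang} treats personalized federated AC in a different model, with a separate transition kernel for each agent. We know of no proof of the \aname{} theorem other than the original one.

A second line of work supplies our tools. Summing squared distances over the agents in order to remove a projection goes back to distributed subgradient methods \cite{nop,ram}, where a cross term linear in the disagreement remains. For temporal-difference (TD) learning without projection, the network average is known to follow centralized TD; see, e.g., \cite{sun}. With projection, \cite{doan} follows the average together with a projection residual, as does \cite{zeng}. Our critic step combines the first two observations so that neither a cross term nor a residual appears. It ends in the familiar ``noise plus drift'' recursion for tracking a moving point \cite{cutler}; see also \cite{khod}. The supporting facts are classical, and we include their proofs: positivity of products of weight matrices \cite{no}, perturbation bounds for Markov chains \cite{mit}, and rationality of the value as a function of the policy \cite{mm}. Evaluating the objective at the averaged iterate is standard in decentralized optimization \cite{lian}, and is also done in \cite{zeng}. Setting aside an initial stretch of iterations is common in the treatment of Markovian noise \cite{wu,cz}.

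{\bf Our Contributions.} We prove \cite[Theorem 1]{zeng} in full, without invoking a lemma from that paper or any other. The simplification comes from three choices.
\begin{enumerate}
\item \emph{Average before the projection.} The total squared error of the critics is at most that of their unprojected updates. The latter is exactly $N$ times the squared error of one centralized TD step, plus the squared disagreement. The network therefore costs no more, in order, than the sampling noise.
\item \emph{Skip the initial transient.} The critic needs order $1/\beta$ steps to forget its initialization, where $\beta$ is its stepsize, so these steps can be discarded at no extra cost. Afterwards every disagreement is of the order of its stepsize on every sample path. A single scalar recursion then replaces the six sums and the quadratic inequality.
\item \emph{Keep the policy in one piece.} The gradient terms in the theorem add up to the squared norm of an orthogonal projection of the policy gradient. One inner product thus covers both policy blocks.
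\end{enumerate}
The argument also closes a gap in the original proof, described in Appendix \ref{app:discussion}.

\section{Preliminaries}

We use the model of \cite{zeng}. There are $N$ agents, a finite state space, a finite space of joint actions $\ba=(a_1,\dots,a_N)$, a transition kernel $\mathcal P$, an initial distribution $\eta$ and a discount factor $\gamma\in(0,1)$. Agent $i$ has the reward $r_i(s,\ba)$, and $\bar r:=\frac1N\sum_i r_i$. For $\btheta=(\theta_1,\dots,\theta_N)$, the joint policy and its score are
\[
\pi_{\btheta}(\ba|s):=\prod_i\pi_i(a_i|s,\theta_i),\qquad \psi_{\btheta}(s,\ba):=\nabla_{\btheta}\log\pi_{\btheta}(\ba|s).
\]
Let $P_{\btheta}$, $r_{\btheta}$ and $\mu_{\btheta}$ be the state transition matrix, the vector of expected rewards $\bar r$, and the stationary distribution under $\pi_{\btheta}$. Distributions are row vectors. The value function, the objective and the discounted visitation measure are
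\[
V_{\btheta}:=(I-\gamma P_{\btheta})^{-1}r_{\btheta},\qquad J(\btheta):=\eta V_{\btheta},\qquad d_{\btheta}:=(1-\gamma)\,\eta\,(I-\gamma P_{\btheta})^{-1}.
\]
We write $\nu_{\btheta}$ for the law of $(s,\ba,s')$ when $s\sim\mu_{\btheta}$, $\ba\sim\pi_{\btheta}(\cdot|s)$ and $s'\sim\mathcal P(\cdot|s,\ba)$. Define
\[
G_{\btheta}(s):=\EE_{\nu_{\btheta}}\big[\big(\bar r(s,\ba)+\gamma V_{\btheta}(s')\big)\psi_{\btheta}(s,\ba)\,\big|\,s\big].
\]
Differentiating $V_{\btheta}=r_{\btheta}+\gamma P_{\btheta}V_{\btheta}$ gives $\nabla V_{\btheta}=G_{\btheta}+\gamma P_{\btheta}\nabla V_{\btheta}$, and hence the policy gradient formula \cite{sutton}
\begin{equation}\label{eq:pg}
(1-\gamma)\nabla J(\btheta)=\sum_s d_{\btheta}(s)\,G_{\btheta}(s).
\end{equation}

Unmarked norms are Euclidean or Frobenius. Given local vectors $z_1,\dots,z_N$, we write $\bz$ for the matrix with rows $z_i^T$ and $\bar z$ for their mean. With $Q:=I-\frac1N\bone\bone^T$, the variance identity reads
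\begin{equation}\label{eq:var}
\sum_{i=1}^N\|z_i-x\|^2=N\|\bar z-x\|^2+\|Q\bz\|^2\qquad\text{for every }x.
\end{equation}

\section{The Coordinated Actor-Critic Algorithm}

\subsection{The Formulation}

Each $\theta_i=(\theta_i^s,\theta_i^p)$ consists of a shared block and a personalized block. The aim is to maximize $J$ on the subspace $\theta_1^s=\dots=\theta_N^s$. Let $\Gamma$ be the orthogonal projector onto this subspace; it averages the shared blocks and fixes the others. With $\overline{\nabla_{\btheta^s}J}:=\frac1N\sum_i\nabla_{\theta_i^s}J$, the stationarity gap of \cite{zeng} is
\begin{equation}\label{eq:gap}
\begin{aligned}
S(\btheta)&:=\|Q\btheta^s\|^2+N\big\|\overline{\nabla_{\btheta^s}J(\btheta)}\big\|^2+\sum_{i=1}^N\|\nabla_{\theta_i^p}J(\btheta)\|^2\\
&\phantom{:}=\|\btheta-\Gamma\btheta\|^2+\|\Gamma\nabla J(\btheta)\|^2.
\end{aligned}
\end{equation}

Every agent keeps two linear critics, $\phi(s)^T\omega$ for $V_{\btheta}$ and $\varphi(s,\ba)^T\lambda$ for $\bar r$. We treat them together by setting
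\[
(x,u,v,R):=\begin{cases}
\big(\omega,\ \phi(s),\ \phi(s)-\gamma\phi(s'),\ R_\omega\big)&\text{for the value critic},\\
\big(\lambda,\ \varphi(s,\ba),\ \varphi(s,\ba),\ R_\lambda\big)&\text{for the reward critic},
\end{cases}
\]
where $R_\omega,R_\lambda$ are projection radii. Put $A(\btheta):=\EE_{\nu_{\btheta}}[uv^T]$. The target $x^*(\btheta)$ is the zero of the mean update direction,\footnote{In \cite{zeng}, $\omega^*$ is motivated by a Bellman error problem. The object analyzed there (Appendices D and G) is the TD fixed point defined here.} so that
\begin{equation}\label{eq:mean}
h_{\btheta}(x):=\EE_{\nu_{\btheta}}\big[(\bar r-v^Tx)\,u\big]=-A(\btheta)\big(x-x^*(\btheta)\big).
\end{equation}

\subsection{The Algorithm}

At time $t$ the agents communicate over an undirected graph $\mathcal G_t$ with weight matrix $W_t$.

\begin{assumption}[Network Connectivity]\label{a:conn}
For some integer $B$ and every $\ell\ge1$, the union of $\mathcal G_{\ell B},\dots,\mathcal G_{(\ell+1)B-1}$ is connected.
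\end{assumption}

\begin{assumption}[Weight Matrices]\label{a:weights}
Each $W_t$ is doubly stochastic. Its entries on the diagonal and on the edges of $\mathcal G_t$ are at least a constant $c>0$, and its other entries vanish.
\end{assumption}

The algorithm starts from arbitrary fixed parameters and runs for $T$ iterations. At iteration $t$ it draws a fresh sample $(s_t,\ba_t,s_t')\sim\nu_{\btheta_t}$. We write $u_t,v_t,r_{i,t},\bar r_t$ for the values at this sample, and $\EE_t$ for the expectation given everything before it is drawn.

\noindent{\bf Policy Optimization.} The actor direction $\bg_t$ has the blocks
\[
g_{i,t}:=\widehat\delta_{i,t}\,\nabla_{\theta_i}\log\pi_i(a_{i,t}|s_t,\theta_{i,t}),\qquad
\widehat\delta_{i,t}:=\varphi(s_t,\ba_t)^T\lambda_{i,t}+\big(\gamma\phi(s_t')-\phi(s_t)\big)^T\omega_{i,t},
\]
and the update with stepsize $\alpha$ is
\begin{equation}\label{eq:actor}
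\btheta^s_{t+1}=W_t\btheta^s_t+\alpha\bg_t^s,\qquad \btheta^p_{t+1}=\btheta^p_t+\alpha\bg_t^p.
\end{equation}

\noindent{\bf Policy Evaluation.} Let $\Pi_R$ be the projection onto the ball of radius $R$ about the origin. With $H_{i,t}:=(r_{i,t}-v_t^Tx_{i,t})u_t$, the value critic is updated by
\begin{equation}\label{eq:critic}
\by_t=W_t\bx_t+\beta\bH_t,\qquad x_{i,t+1}=\Pi_R(y_{i,t}).
\end{equation}
The reward critic follows the same rule with a stepsize $\zeta$ in place of $\beta$.

\section{Theoretical Results}

\begin{assumption}[Bounded Reward]\label{a:reward}
$|r_i(s,\ba)|\le R_{\max}$ for all $i,s,\ba$.
\end{assumption}

\begin{assumption}[Function Approximation]\label{a:features}
$\|\phi(s)\|\le1$ and $\|\varphi(s,\ba)\|\le1$ for all $s,\ba$, and both feature matrices have full column rank.
\end{assumption}

Appendix \ref{app:assumptions} lists the remaining conditions used in \cite{zeng}: a regular policy with score bound $C_\psi$, geometric mixing with constants $\kappa,\tau$, and well-posed targets. Throughout, the stepsizes are
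\[
\alpha=\alpha_0T^{-\sigma_1},\qquad\beta=\beta_0T^{-\sigma_2},\qquad\zeta=\zeta_0T^{-\sigma_2},\qquad 0<\sigma_2<\sigma_1<1,
\]
with arbitrary $\alpha_0,\beta_0,\zeta_0>0$. The letter $C$, whose value may change, and the constants in $\cO(\cdot)$ do not depend on $T$, $t$ or the sample path.

We begin with the total critic error
\[
D_t:=\sum_{i=1}^N\Big(\|\omega_{i,t}-\omega^*(\btheta_t)\|^2+\|\lambda_{i,t}-\lambda^*(\btheta_t)\|^2\Big).
\]
The following bound is proved in Appendix \ref{app:critic}.

\begin{proposition}\label{prop:critic}
Under Assumptions \ref{a:conn}--\ref{a:targets} there is $c_0>0$ such that, for all $0\le t\le T$,
\[
\EE D_t\le C\Big(e^{-c_0t/T^{\sigma_2}}+T^{-\sigma_2}+T^{2\sigma_2-2\sigma_1}\Big).
\]
In particular, $\frac1T\sum_{t=0}^{T-1}\EE D_t=\cO\big(T^{\sigma_2-1}+T^{-\sigma_2}+T^{2\sigma_2-2\sigma_1}\big)$.
\end{proposition}

We turn to the actor. Put $L_v:=R_{\max}C_\psi/(1-\gamma)$ and $m:=\log_\tau\kappa^{-1}+\frac1{1-\tau}$. The approximation and sampling errors of \cite{zeng} are
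\begin{align*}
\epsilon_{app}&:=\sup_{\btheta}\Big(\sqrt{\EE_{\nu_{\btheta}}\big[(V_{\btheta}(s)-\phi(s)^T\omega^*(\btheta))^2\big]}+\sqrt{\EE_{\nu_{\btheta}}\big[(\bar r(s,\ba)-\varphi(s,\ba)^T\lambda^*(\btheta))^2\big]}\Big),\\
\epsilon_{sp}&:=4R_{\max}C_\psi L_v\,m=4(1-\gamma)L_v^2\,m.
\end{align*}
We also use the actual distribution mismatch and the resulting bias level,
\[
\epsilon_{mis}:=\sup_{\btheta}\|\mu_{\btheta}-d_{\btheta}\|_1,\qquad b:=C_\psi\,\epsilon_{app}+L_v\,\epsilon_{mis}.
\]
The next bound is proved in Appendix \ref{app:actor}.

\begin{proposition}\label{prop:actor}
Under Assumptions \ref{a:conn}--\ref{a:targets},
\[
\frac1T\sum_{t=0}^{T-1}\EE S(\btheta_t)\le C\Big(T^{\sigma_1-1}+T^{-\sigma_2}+T^{2\sigma_2-2\sigma_1}\Big)+\frac{2b\,\min\{b,L_v\}}{(1-\gamma)^2}.
\]
\end{proposition}

The three powers of $T$ come from the bounded range of $J$, the noise in the critics, and the motion of the targets. Balancing them gives the main theorem.

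\begin{theorem}[{Convergence of \aname; \cite[Theorem 1]{zeng}}]\label{thm:main}
Under Assumptions \ref{a:conn}--\ref{a:targets}, with $\sigma_1=\frac35$ and $\sigma_2=\frac25$,
\[
\frac1T\sum_{t=0}^{T-1}\EE D_t=\cO(T^{-2/5}),\qquad
\frac1T\sum_{t=0}^{T-1}\EE S(\btheta_t)\le\cO(T^{-2/5})+\frac{2C_\psi L_v\,\epsilon_{app}+4\,\epsilon_{sp}}{(1-\gamma)^2}.
\]
\end{theorem}

\begin{proof}
Every power of $T$ in the two averaged bounds is at most $T^{-2/5}$. Lemma \ref{lem:reg}(c) gives $L_v^2\epsilon_{mis}\le2\epsilon_{sp}$, so $bL_v\le C_\psi L_v\epsilon_{app}+2\epsilon_{sp}$.
\end{proof}

In the double sampling variant of \cite{zeng}, $\bg_t$ is computed from a second sample whose state has law $d_{\btheta_t}$. Let $\widetilde\epsilon_{app}$ be defined like $\epsilon_{app}$, with the same targets but with $s\sim d_{\btheta}$. The following is proved in Appendix \ref{app:double}.

\begin{corollary}[Double sampling]\label{cor:double}
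For this variant, Propositions \ref{prop:critic} and \ref{prop:actor} hold with $b=C_\psi\widetilde\epsilon_{app}$. In particular, the rate $\cO(T^{-2/5})$ holds with no sampling error.
\end{corollary}

\section{Conclusion}

After a short initial phase, \aname{} can be analyzed like a centralized actor-critic method. In each of the two one-step inequalities, the network contributes only a term of the order of the squared stepsize. For the critic, this relies on the update being affine with a linear part common to all agents. Nonlinear critics, or features that differ between agents, would need a further argument.

\appendix

\section{Technical Assumptions}\label{app:assumptions}

\begin{assumption}[Policy Regularity]\label{a:policy}
For every $(s,\ba)$, both $\pi_{\btheta}(\ba|s)$ and $\psi_{\btheta}(s,\ba)$ are Lipschitz in $\btheta$, and $\|\psi_{\btheta}(s,\ba)\|\le C_\psi$.
\end{assumption}

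\begin{assumption}[Mixing]\label{a:mix}
Every $P_{\btheta}$ is irreducible and aperiodic. There are $\kappa\ge1$ and $\tau\in(0,1)$ with $\frac12\|P_{\btheta}^k(s,\cdot)-\mu_{\btheta}\|_1\le\kappa\tau^k$ for all $\btheta$, $s$ and $k\ge0$.
\end{assumption}

Taking $\kappa\ge1$ loses nothing. With one state there is no mismatch. With more states, the case $k=0$ forces $\kappa\ge\frac12$, and raising $\kappa$ to $1$ multiplies $\epsilon_{sp}$ by at most $1/(1-\ln2)$.

\begin{assumption}[Well-Posed Targets]\label{a:targets}
There is $c_A>0$ such that, for both critics and all $\btheta$, we have $z^TA(\btheta)z\ge c_A\|z\|^2$ for all $z$, and $\|x^*(\btheta)\|\le R$.
\end{assumption}

Assumptions \ref{a:conn}--\ref{a:mix} carry the same numbers in \cite{zeng}. Assumption \ref{a:targets} is used there without a number. The constant $c_A$ is the $\tilde c_{\min}$ of its Appendix D. Its Appendix G uses the radius condition to bound the terms called D and $I_1$, and then applies the same analysis to the reward critic. The conditions are stated explicitly for both critics in \cite{luo}. Appendix \ref{app:discussion} shows that the theorem is false if they are omitted.

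\section{Auxiliary Lemmas}\label{app:lemmas}

The critics lie in fixed balls from time $1$ on. Hence $\bH_t$, $\bg_t$ and $D_t$ are bounded by $C$ on every sample path. Also,
\begin{equation}\label{eq:bounded}
|J(\btheta)|,\ |V_{\btheta}(s)|\le\frac{R_{\max}}{1-\gamma},\qquad\|G_{\btheta}(s)\|\le L_v,\qquad\|\nabla J(\btheta)\|\le\frac{L_v}{1-\gamma},
\end{equation}
the last by \eqref{eq:pg}. We may assume that $T$ is large, since finitely many values of $T$ can be absorbed into $C$. Put $t_0:=\lceil T^{\sigma_2}\rceil$.

\begin{lemma}[Consensus]\label{lem:cons}
On every sample path, $\|Q\btheta^s_t\|\le C$ for all $t$. For $t_0\le t<T$,
\[
\|Q\bomega_t\|+\|Q\blambda_t\|\le C\beta,\qquad \|Q\btheta_t^s\|+\|\btheta_{t+1}-\btheta_t\|\le C\alpha.
\]
\end{lemma}

\begin{proof}
Let $n:=NB$ and $U:=W_{t+n-1}\cdots W_t$. Follow the support of one column as the factors are applied. It never shrinks, because the diagonals are positive. Until it is full, it grows during each block of times in Assumption \ref{a:conn}. Any $n$ consecutive times contain $N-1$ such blocks. So all entries of $U$ are positive, and therefore at least $c^n$.

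The matrix $U-c^n\bone\bone^T$ is nonnegative with all row and column sums equal to $q:=1-Nc^n<1$, so its spectral norm is at most $q$. It agrees with $U$ on the range of $Q$. Moreover, each $W_t$ is nonexpansive and commutes with $Q$. Thus, if $\|\bz_{t+1}-W_t\bz_t\|\le\delta$ for all $t\ge1$, then $\|Q\bz_{t+n}\|\le q\|Q\bz_t\|+n\delta$, and so
\[
\|Q\bz_t\|\le q^{\lfloor(t-1)/n\rfloor}\|\bz_1\|+\frac{n\delta}{1-q}.
\]
For $\bz=\btheta^s$ we can take $\delta=C\alpha$. For either critic we can take $\delta=C\beta$, because the rows of $W_t\bx_t$ lie in the ball and $\Pi_R$ is nonexpansive. In each case the first term is $\cO(1/T)$ once $t\ge t_0$. Finally, $W_t-I=(W_t-I)Q$, so \eqref{eq:actor} gives $\|\btheta_{t+1}-\btheta_t\|\le2\|Q\btheta^s_t\|+C\alpha$.
\end{proof}

\begin{lemma}[Regularity]\label{lem:reg}
{\rm(a)} $\nabla J$ is Lipschitz. {\rm(b)} $\omega^*$ and $\lambda^*$ are Lipschitz. {\rm(c)} $\epsilon_{mis}\le8m(1-\gamma)$.
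\end{lemma}

\begin{proof}
(a) By Cramer's rule, $J(\btheta)=F(\pi_{\btheta})$, where $F$ is a rational function of the table $\pi=(\pi(\ba|s))$ with denominator $\det(I-\gamma P_\pi)$. This denominator has no zero on the compact convex set of all policy tables, so $\nabla F$ is bounded and Lipschitz there. By Assumption \ref{a:policy}, $\nabla\pi_{\btheta}=\pi_{\btheta}\psi_{\btheta}$ is bounded and Lipschitz too. The chain rule gives (a).

(b), (c) If a row vector $z$ sums to zero, then $zP_{\btheta}^k=\sum_sz(s)\big(P^k_{\btheta}(s,\cdot)-\mu_{\btheta}\big)$, so $\|zP_{\btheta}^k\|_1\le2\min\{1,\kappa\tau^k\}\|z\|_1$. Also $\sum_{k\ge0}\min\{1,\kappa\tau^k\}\le\lceil\log_\tau\kappa^{-1}\rceil+\frac1{1-\tau}\le2m$. For any distribution $p$, the telescoping sum $p-\mu_{\btheta}=\sum_{k\ge0}(p-pP_{\btheta})P_{\btheta}^k$ therefore gives
\[
\|p-\mu_{\btheta}\|_1\le4m\,\|p-pP_{\btheta}\|_1.
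\]
For $p=d_{\btheta}$ we have $p-pP_{\btheta}=(1-\gamma)(\eta-d_{\btheta}P_{\btheta})$, which proves (c). For $p=\mu_{\btheta'}$ we have $p-pP_{\btheta}=\mu_{\btheta'}(P_{\btheta'}-P_{\btheta})$. So $\mu_{\btheta}$, and with it $\nu_{\btheta}$, is Lipschitz in $\btheta$. Now take $x=x^*(\btheta')$, so that $h_{\btheta'}(x)=0$. By \eqref{eq:mean} and Assumption \ref{a:targets},
\[
c_A\|x-x^*(\btheta)\|\le\|h_{\btheta}(x)\|=\|h_{\btheta}(x)-h_{\btheta'}(x)\|\le(R_{\max}+2R)\,\|\nu_{\btheta}-\nu_{\btheta'}\|_1,
\]
which proves (b).
\end{proof}

\section{Proof of Proposition \ref{prop:critic}}\label{app:critic}

\begin{proof}
Fix either critic; for the reward critic, read $\zeta$ for $\beta$. Write $x_t^*:=x^*(\btheta_t)$ and $e_t:=\sum_i\|x_{i,t}-x_t^*\|^2$. Let $t_0\le t<T$, with $T$ so large that $2c_A\beta\le1$.

{\bf Step 1: a fixed target.} By \eqref{eq:critic}, the mean of the unprojected updates is exactly a centralized step,
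\[
\bar y_t=\bar x_t+\beta\,(\bar r_t-v_t^T\bar x_t)\,u_t.
\]
Its direction is bounded and has conditional mean $-A(\btheta_t)(\bar x_t-x_t^*)$. Expanding the square gives
\begin{equation}\label{eq:central}
\EE_t\|\bar y_t-x_t^*\|^2\le(1-2c_A\beta)\|\bar x_t-x_t^*\|^2+C\beta^2.
\end{equation}
By Lemma \ref{lem:cons}, $\|Q\by_t\|\le\|Q\bx_t\|+\beta\|\bH_t\|\le C\beta$. Hence
\[
\EE_t\sum_i\|x_{i,t+1}-x_t^*\|^2
\overset{(i)}{\le}\EE_t\sum_i\|y_{i,t}-x_t^*\|^2
\overset{(ii)}{=}\EE_t\Big[N\|\bar y_t-x_t^*\|^2+\|Q\by_t\|^2\Big]
\overset{(iii)}{\le}(1-2c_A\beta)\,e_t+C\beta^2.
\]
Here $(i)$ holds because $x_t^*$ lies in the ball, and $(ii)$ is \eqref{eq:var}. For $(iii)$ we use \eqref{eq:central} and $N\|\bar x_t-x_t^*\|^2\le e_t$, which is \eqref{eq:var} again.

{\bf Step 2: moving the target.} Lemmas \ref{lem:cons} and \ref{lem:reg}(b) give $\|x^*_{t+1}-x^*_t\|\le C\alpha$. Applying $\|z+z'\|^2\le(1+\rho)\|z\|^2+(1+\rho^{-1})\|z'\|^2$ with $\rho=c_A\beta$, we obtain
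\[
\EE e_{t+1}\le(1-c_A\beta)\,\EE e_t+C\big(\beta^2+\alpha^2/\beta\big).
\]
Iterating from $t_0$ yields
\[
\EE e_t\le C\,e^{-c_A\beta(t-t_0)}+C\big(\beta+\alpha^2/\beta^2\big),\qquad t_0\le t\le T.
\]
This also holds for $t<t_0$, since $e_t\le C$. As $\beta t_0\le C$, adding the bounds for the two critics proves the first claim. Summing the geometric series proves the second.
\end{proof}

\section{Proof of Proposition \ref{prop:actor}}\label{app:actor}

\begin{proof}
{\bf Step 1: the bias.} We claim that $\Delta_t:=\EE_t\bg_t-(1-\gamma)\nabla J(\btheta_t)$ satisfies
\begin{equation}\label{eq:bias}
\|\Delta_t\|\le b+C\sqrt{D_t}.
\end{equation}
We omit the argument $\btheta_t$ in this step. Let $\bg_t^*$ be $\bg_t$ with every critic replaced by its target, so that $\|\bg_t-\bg_t^*\|\le C\sqrt{D_t}$. Since $\EE_\nu[\psi\,|\,s]=0$, the baseline $\phi(s)^T\omega^*$ does not affect the mean of $\bg_t^*$. Thus, by \eqref{eq:pg},
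\begin{equation}\label{eq:split}
\begin{aligned}
\EE_t\bg_t^*-(1-\gamma)\nabla J={}&\sum_s\big(\mu(s)-d(s)\big)G(s)\\
&+\EE_\nu\Big[\Big(\varphi(s,\ba)^T\lambda^*-\bar r(s,\ba)+\gamma\big(\phi(s')^T\omega^*-V(s')\big)\Big)\psi(s,\ba)\Big].
\end{aligned}
\end{equation}
The first term has norm at most $L_v\epsilon_{mis}$ by \eqref{eq:bounded}. The second has norm at most $C_\psi\epsilon_{app}$ by Jensen's inequality, because $s'$ also has law $\mu$. This proves \eqref{eq:bias}.

{\bf Step 2: ascent.} Let $w_t:=\Gamma\nabla J(\btheta_t)$ and $t_0\le t<T$. Since $W_t$ preserves averages, $\Gamma\btheta_{t+1}=\Gamma\btheta_t+\alpha\Gamma\bg_t$. By Lemma \ref{lem:cons}, $\|\btheta_t-\Gamma\btheta_t\|\le C\alpha$. Using Lemma \ref{lem:reg}(a) twice,
\[
J(\Gamma\btheta_{t+1})-J(\Gamma\btheta_t)\ge\alpha\langle\nabla J(\Gamma\btheta_t),\Gamma\bg_t\rangle-C\alpha^2\ge\alpha\langle w_t,\bg_t\rangle-C\alpha^2.
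\]
As $\Gamma$ is an orthogonal projector,
\[
\langle w_t,\EE_t\bg_t\rangle=(1-\gamma)\|w_t\|^2+\langle w_t,\Delta_t\rangle\ge\frac{1-\gamma}2\|w_t\|^2-\frac{\|\Delta_t\|^2}{2(1-\gamma)}.
\]
We have $\|\Delta_t\|^2\le2b^2+CD_t$ by \eqref{eq:bias}, and $S(\btheta_t)\le\|w_t\|^2+C\alpha^2$ by \eqref{eq:gap}. Therefore
\[
\EE S(\btheta_t)\le\frac{2\,\EE\big[J(\Gamma\btheta_{t+1})-J(\Gamma\btheta_t)\big]}{(1-\gamma)\alpha}+\frac{2b^2}{(1-\gamma)^2}+C\big(\alpha+\EE D_t\big).
\]
Sum over $t_0\le t<T$. The first term telescopes, $J$ is bounded, and $S(\btheta_t)\le C$ for $t<t_0$. Hence
\[
\frac1T\sum_{t=0}^{T-1}\EE S(\btheta_t)\le C\Big(\frac{t_0}T+\frac1{\alpha T}+\alpha+\frac1T\sum_{t=0}^{T-1}\EE D_t\Big)+\frac{2b^2}{(1-\gamma)^2}.
\]
By Proposition \ref{prop:critic} and $\sigma_2<\sigma_1$, this is the claim when $b\le L_v$. When $b>L_v$, use instead $S(\btheta_t)\le L_v^2/(1-\gamma)^2+C\alpha^2$ for $t\ge t_0$, which follows from \eqref{eq:bounded}.
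\end{proof}

This completes the proof of Theorem \ref{thm:main}. The remaining two appendices are not needed for it.

\section{Analysis for Double Sampling}\label{app:double}

\begin{proof}[Proof of Corollary \ref{cor:double}]
The law of the actor's sample was used only in \eqref{eq:split}. When $s\sim d$, the first term there vanishes. In the second, $s'$ has law $dP$, and $\gamma dP\le d$ entrywise because $d=(1-\gamma)\eta+\gamma dP$. So that term has norm at most $C_\psi\widetilde\epsilon_{app}$. The rest is unchanged.
\end{proof}

Corollary 1 of \cite{zeng} is stated with $\epsilon_{app}$, and its proof reuses an estimate derived for $s\sim\mu_{\btheta}$. We measure the error under the distribution that the actor actually samples. If $d_{\btheta}\le\chi\mu_{\btheta}$ for all $\btheta$, then $\widetilde\epsilon_{app}\le\sqrt\chi\,\epsilon_{app}$, and that form follows.

\section{Discussion: Convergence Results}\label{app:discussion}

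{\bf Unequal initial policies.} In \cite[Appendix G]{zeng}, the quantity $K_2$ contains a multiple of $T^{2\sigma_2}\sum_t\EE\|Q\btheta^s_t\|^2$, whose transient part is recorded as $\cO(T^{2\sigma_2-1})$. If $Q\btheta_0^s\ne0$, the term $t=0$ alone has order $T^{2\sigma_2}$. After division by $T$, that argument then gives $T^{-1/5}$ instead of $T^{-2/5}$. Our proof charges only $\cO(t_0/T)$ for the transient, so the stated rate holds for every initialization.

{\bf The error floor.} The number $\epsilon_{sp}$ is a positive constant even when $\mu_{\btheta}=d_{\btheta}$. If the constant in $\cO(\epsilon_{app}+\epsilon_{sp})$ were left unspecified, the gradient bound would already follow from \eqref{eq:bounded}. This is why we give the floor explicitly. In Proposition \ref{prop:actor} it vanishes quadratically with the actual bias.

{\bf The role of Assumption \ref{a:targets}.} A critic cannot approach a target that stays at a positive distance from its ball, so a radius condition is needed. The uniform bound on $A(\btheta)$ cannot simply be omitted either.

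\begin{proposition}
There is an instance satisfying Assumptions \ref{a:conn}--\ref{a:mix}, with unique targets inside the projection balls, for which $\sigma_1=\frac35$ and $\sigma_2=\frac25$ give $\frac1T\sum_{t<T}\EE D_t=\Omega(T^{-4/15})$.
\end{proposition}

\begin{proof}
Take one agent, one state, $\phi=1$ and $\theta\in\mathbb R$. An action is a pair $(z,k)\in\{\pm1\}\times\{1,2\}$ with independent coordinates, where
\[
\EE z=f(\theta):=\frac{\arctan\theta}{10},\qquad\Pr(k=2)=p(\theta):=\frac1{10(1+e^\theta)}.
\]
Let $r(z,1)=z$, $r(z,2)=z-2$, $\varphi(z,1)=(z,0)$ and $\varphi(z,2)=(0,1)$. Assumptions \ref{a:conn}--\ref{a:mix} hold. The targets $\omega^*=(f-2p)/(1-\gamma)$ and $\lambda^*=(1,f-2)$ lie in the balls with $R_\omega=\frac1{2(1-\gamma)}$ and $R_\lambda=4$. Start from $\omega_0=0$, $\lambda_0=(1,-2)$ and a large constant $\theta_0$, and let $T$ be large.

Then $\lambda_t=(1,\ell_t)$, where $\ell_t\in[-3,-1]$ changes only when $k_t=2$. If $k_t=1$, then $z_t\widehat\delta_t\in[\frac12,\frac32]$ and $z_t\psi_{\theta_t}\asymp\theta_t^{-2}$. If $k_t=2$, then $\widehat\delta_t\in[-\frac72,-\frac12]$ and $\psi_{\theta_t}\in[-2,-\frac12]$. So $\theta_t$ always increases, by order $\alpha\theta_t^{-2}$ in the first case and by order $\alpha$ in the second. In particular, $\theta_t^3$ grows by $\Omega(\alpha)$ at every step, and by $\cO(\alpha)$ when $k_t=1$.

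By a union bound, with probability at least $1-1/T$ no step has both $\theta_t\ge2\ln T$ and $k_t=2$. On this event, for $T/2\le t<T$, we have $\theta_t\asymp(\alpha T)^{1/3}=T^{2/15}$, and $\ell_t$ is constant. Meanwhile its target $f(\theta_t)-2$ increases by order $\alpha\theta_t^{-4}\asymp T^{-17/15}$ per step. The mean squared distance of such a sequence from any constant is $\Omega\big((T\cdot T^{-17/15})^2\big)=\Omega(T^{-4/15})$.
\end{proof}

\end{document}
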